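\documentclass[12pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\textbf{Keywords:} #1}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\TT{{\mathbb T}}
\def\NT{{\rm NT}}
\def\RR{{\mathcal R}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\title{A Trichotomy for Non-Termination Sets of Simple Linear Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The non-termination set of a loop consists of the inputs on which it runs forever. Dai and Xia showed that for a simple linear loop over the reals this set need not be semi-algebraic. We determine what is needed to describe it. For any number of variables and any conjunction of strict and weak linear guards, the set is either semi-algebraic, or interdefinable over the real field with the integer powers of one number $\lambda>1$, or interdefinable with the set of integers. For loops with algebraic coefficients we give an algorithm that decides which case holds. In the first two cases it computes a defining formula in a decidable theory. In the third case, which includes the example of Dai and Xia, no expansion of the real field with a decidable theory defines the set.

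\keywords{Simple linear loop, non-termination set, Tarski formula, definability, convex cone}
\end{abstract}

\section{Introduction}

Termination analysis asks whether a program stops. When a program stops on some inputs only, one would like a formula that separates these inputs from the others, preferably in a logic whose sentences can be decided.

Simple linear loops, which have one affine assignment and a conjunction of linear inequalities as guard, are a basic test case. Tiwari \cite{Tiw} decided their termination on all real inputs, Braverman \cite{Bra} on all rational inputs, and Hosseini et al. \cite{HOW}, following Ouaknine et al. \cite{OPW}, on all integer inputs. These procedures do not compute the set \NT\ of non-terminating inputs. Rebiha et al. \cite{RMM} studied the larger set of inputs whose orbits satisfy the guard from some time on. Gilbert and Tan \cite{GT} gave conditions under which finitely many iterations determine \NT, and Farina and Benvenuti \cite{FB} studied the dual question of when an orbit generates a polyhedral cone. Almagor et al. \cite{ACOW} used o-minimal invariants to certify non-termination of a single input.

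The closest work is that of Dai and Xia \cite{DX}; see also the survey \cite[Sect.~3.1.4]{BGOW}. They computed \NT\ for homogeneous loops with two variables and strict guards. They also proved that the \NT\ of
\begin{equation}\label{eq:DX}
{\rm while}\ (x_1+2x_2+x_3\ge0)\ \{(x_1,x_2,x_3):=(2x_1,3x_2,5x_3)\}
\end{equation}
is not semi-algebraic, that is, not defined by a Tarski formula. This leaves open whether a richer decidable logic would suffice, and for which loops.

Questions of this kind are studied in model theory. Van den Dries \cite{vdD} proved that the real field with a predicate for $2^\Z$ is decidable. Hieronymi \cite{Hie} showed that two independent predicates of this kind define $\Z$. Hieronymi, Walsberg and Xu \cite{HWX} proved that an infinite discrete group of complex matrices either is interdefinable with some $\lambda^\Z$ or defines $\Z$. Our classification has the same form as theirs. However, \NT\ is a convex set cut out by infinitely many inequalities, and the main difficulty is to find out which of them can be recovered from the set.

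Our contributions are the following. Interdefinability is taken over the real field, with real parameters.
\begin{itemize}
\item For every simple linear loop with real coefficients, \NT\ is semi-algebraic, or interdefinable with some $\lambda^\Z$, $\lambda>1$, or interdefinable with $\Z$ (Theorem~\ref{th:tri}). All three cases occur with three variables and one guard. The loop (\ref{eq:DX}) belongs to the third.
\item For algebraic coefficients, an algorithm finds the case and, in the first two cases, a formula for \NT\ (Theorem~\ref{th:alg}). It returns a formula whenever \NT\ is definable in \emph{any} expansion of the real field with a decidable theory (Corollary~\ref{cor:complete}).
\end{itemize}
Deciding whether one given point lies in \NT\ is a different question, which contains the Positivity Problem for linear recurrences \cite{BGOW}. We neither assume nor obtain a general solution of it.

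Section~\ref{sec:pre} fixes notation and puts loops into a normal form. Section~\ref{sec:real} proves the trichotomy. Section~\ref{sec:alg} presents the algorithm and proves it correct. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Variables range over $\R$, and $0\in\N$. A \emph{simple linear loop} is a program
\[{\tt P1}:\quad {\rm while}\ (Bx>b\ \wedge\ B'x\ge b')\ \{x:=Ax+c\}\]
with real matrices $A,B,B'$ and real vectors $b,b',c$. Either part of the guard may be absent. The set of inputs on which the loop runs forever is denoted by \NT.

\begin{definition}
A set $X$ is \emph{definable from} $Y$ if it is first-order definable, with real parameters, in $(\R,<,+,\cdot,Y)$. We write $X\equiv Y$ if each is definable from the other. For $\lambda\ge1$ we put $\RR_\lambda=(\R,<,+,\cdot,\lambda^\Z)$.
\end{definition}

Thus $\RR_1$ defines exactly the semi-algebraic sets. If $\lambda,\kappa>1$ and $\log\lambda/\log\kappa$ is rational, then $\lambda^\Z\equiv\kappa^\Z$. Complex numbers are coded by pairs of reals, and projective points and subspaces by spanning vectors. We use Tarski's decision procedure and the following known results.

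\begin{proposition}\label{pr:known}
\begin{enumerate}
\item {\rm\cite{vdD,Mil,AY}} $\RR_\lambda$ does not define $\Z$. Given an algebraic $\lambda\ge1$ and a sentence, one can decide whether the sentence holds in $\RR_\lambda$.
\item {\rm\cite[Theorems 1.1, 1.3]{Hie}} If $\Delta\subseteq\R$ is closed and discrete and $f:\Delta^n\to\R$ has somewhere dense image, then $\Z$ is definable from $f$. If $\lambda,\kappa>1$ and $\log\lambda/\log\kappa$ is irrational, then $\Z$ is definable from $\lambda^\Z$ and $\kappa^\Z$ together.
\item {\rm\cite[37.6]{Kec}} Every Borel subset of $\R^n$ is definable from $\Z$.
\item {\rm\cite{Mas,OPW}} A basis for the multiplicative relations among given non-zero algebraic numbers is computable. If $z_1,\dots,z_r$ have modulus one, then $\{(z_1^n,\dots,z_r^n):n\in\N\}$ is dense in the group of all tuples of modulus one that satisfy the relations among the $z_i$.
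\end{enumerate}
\end{proposition}

A \emph{cone} is convex and contains $0$, but need not be closed. The smallest cone containing $X$ is $\cone X$. A cone $D$ is \emph{pointed} if $D\cap-D=\{0\}$. A non-zero $f\in D$ is \emph{extreme} if $f=f_1+f_2$ with $f_i\in D$ forces $f_i\in\R_{\ge0}f$. The \emph{direction} of $f\ne0$ is $f/\|f\|$. The following facts are standard \cite{Roc}.
\begin{itemize}
\item[(C1)] A convex set and its closure have the same interior. For a cone, the sum of an interior point and a point of the closure is interior.
\item[(C2)] If $\Sigma$ is compact and $0\notin\conv\Sigma$, then $\cone\Sigma$ is closed and pointed. A closed pointed cone is generated by its extreme elements. An extreme element of $\cone X$ is a positive multiple of an element of $X$.
\item[(C3)] Each $f\in D$ lies in a smallest face $\Phi(f)$ of $D$. It is in the relative interior of this face, and $\Phi(f)=D\cap\spn\Phi(f)$. A face of $\cone X$ is generated by the elements of $X$ that it contains.
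\end{itemize}

A \emph{homogeneous} loop is given by a matrix $A$ acting on $V=\R^d$, a finite set $G\subseteq V^*$ of row vectors, and a subset $S\subseteq G$:
\[{\tt P2}:\quad{\rm while}\ \Big(\bigwedge_{g\in G}gx\ge0\ \wedge\ \bigwedge_{s\in S}sx>0\Big)\ \{x:=Ax\}.\]
We write $N$ for its non-termination set and put
\[K=\{x: gA^nx\ge0\text{ for all }g\in G,\ n\in\N\}.\]
Clearly $N\subseteq K$ and $AK\subseteq K$.

Suppose that $A$ is invertible. A set $X\subseteq V^*$ is \emph{invariant} if $XA=X$. Write $A=R\,(\sum_\rho\rho\,\pi_\rho)\exp J$. Here $R$ acts as $\alpha/|\alpha|$ on the generalized eigenspace of $\alpha$, $\pi_\rho$ is the spectral projection for the eigenvalues of modulus $\rho$, and $J$ is nilpotent. All these matrices are real polynomials in $A$. With $g_{\rho,j}=g\pi_\rho J^j/j!$ we have
\begin{equation}\label{eq:exp}
gA^k=\sum_{\rho,j}\rho^kk^j\,g_{\rho,j}R^k\qquad(k\in\Z).
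\end{equation}
The closure $\TT$ of $R^\Z$ is a compact semi-algebraic group. For algebraic $A$ it is computable by Proposition~\ref{pr:known}(4).

Let $U$ be an invariant subspace and $g\notin U$. Consider the pairs $(\rho,j)$ with $g_{\rho,j}\notin U$. Choose the largest $\rho$, then the largest $j$, and put $g_U^+=g_{\rho,j}$. Choose instead the smallest $\rho$, then the largest $j$, and put $g_U^-=(-1)^jg_{\rho,j}$. For $U=\{0\}$ we write $g^\pm$.

\begin{lemma}\label{le:limit}
In $V^*/U$, the limit points of the directions of $gA^k$ as $k\to\pm\infty$ are exactly the directions of the elements of $g_U^\pm\TT$. The cones $U+\cone(g_U^\pm\TT)$ are invariant.
\end{lemma}
\begin{proof}
The group $\TT$ preserves $U$, so the image of $g_U^\pm\TT$ is compact and avoids $0$. For the chosen pair $(\rho,j)$, formula (\ref{eq:exp}) gives $\rho^{-k}|k|^{-j}gA^k=g_U^\pm R^k+o(1)$ modulo $U$. Every tail of $(R^k)$, in either direction, is dense in $\TT$. This proves the first claim. The second follows because shifting $k$ does not change the set of limit points.\qed
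\end{proof}

\begin{definition}
A homogeneous loop is \emph{normal} if $A$ is invertible, no quotient of two distinct eigenvalues of $A$ is a root of unity, $0\notin G$, and $K$ has non-empty interior.
\end{definition}

\begin{lemma}\label{le:normal}
For every loop {\tt P1}, either $\NT=\emptyset$ or $\NT\equiv N$ for a normal loop. For algebraic coefficients one can decide which holds, and compute a normal loop with algebraic coefficients together with a definition of \NT\ from $N$.
\end{lemma}
\begin{proof}
Homogenize with a constant variable $x_0$ and the guard $x_0>0$. The new set is $\{t(1,x):t>0,\ x\in\NT\}$, which is interdefinable with \NT.

Next restrict to $A^dV$, on which $A$ is invertible. This preserves $N$ up to $\equiv$, because $x\in N$ if and only if $x,\dots,A^{d-1}x$ satisfy the guard and $A^dx\in N\cap A^dV$.

Let $q$ be a common multiple of the orders of the roots of unity that are quotients of eigenvalues. Replace $A$ by $A^q$ and each guard $g$ by $g,gA,\dots,gA^{q-1}$, keeping strict guards strict. This leaves $N$ unchanged. The first two conditions now hold, and they survive restriction to an invariant subspace.

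If a strict guard is zero, then $N=\emptyset$. Otherwise delete the zero guards and let $\Sigma=\bigcup_{g\in G}g^+\TT$. By Lemma~\ref{le:limit} its elements are non-zero forms that are non-negative on $K$.

If $0\in\conv\Sigma$, a form $\omega\in\Sigma$ with positive weight in such a combination vanishes on $K$. Then $\bigcap_{i<d}\ker\omega A^i$ is a proper $A$-invariant subspace containing $K$. Restrict to it and repeat the previous paragraph. For algebraic data the test is decidable and an algebraic $\omega$ can be found, since $\Sigma$ is a computable semi-algebraic set.

If $0\notin\conv\Sigma$, some $x$ has $\omega x>0$ for all $\omega\in\Sigma$. By Lemma~\ref{le:limit} there are $\varepsilon>0$ and $n_0$ with $gA^nx\ge\varepsilon\|gA^n\|$ for $g\in G$ and $n\ge n_0$. So $A^{n_0}$ maps the $\varepsilon$-ball around $x$ into $K$, and the loop is normal. The non-zero forms $gA^n$ are positive on $\inter K$, so $N\ne\emptyset$.\qed
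\end{proof}

A normal loop has two further properties. First, $\inter K\subseteq N$, so $K=\cl N$. Second, for $q\ge1$ the minimal polynomials of $A$ and $A^q$ have the same degree, so $A$ is a polynomial in $A^q$. Hence
\begin{equation}\label{eq:per}
YA^q=Y\ \Longrightarrow\ YA=Y\qquad\text{for every subspace }Y\subseteq V^*.
\end{equation}

\section{Real coefficients}\label{sec:real}

\begin{theorem}\label{th:tri}
For every simple linear loop {\tt P1} with real coefficients, exactly one of the following holds.
\begin{itemize}
\item[{\rm(I)}] \NT\ is semi-algebraic.
\item[{\rm(II)}] $\NT\equiv\lambda^\Z$ for some real $\lambda>1$.
\item[{\rm(III)}] $\NT\equiv\Z$.
\end{itemize}
\end{theorem}

We call (I), (II) or (III) the \emph{type} of the loop.

\begin{remark}
In types II and III an infinite discrete subset of $\R$ is definable from \NT. So if \NT\ is definable in an o-minimal expansion of the real field, such as the real exponential field, then it is already semi-algebraic.
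\end{remark}

\begin{remark}\label{rem:undec}
In type III, every expansion of the real field that defines \NT\ has an undecidable theory. Indeed, some formula $\varphi(x,a)$ defines $\Z$. The parameters can be removed by quantifying over those $a$ for which $\varphi(\cdot,a)$ is an additive group with least positive element $1$. The theory therefore interprets arithmetic.
\end{remark}

For an invertible linear map $M$ of a real space $W$ and $w\in W\setminus\{0\}$, the \emph{orbit} of $w$ is the set $O(w)=\{[M^nw]:n\in\N\}$ in the projective space of $W$. The theorem will follow from the next proposition and a classification of orbits.

\begin{proposition}\label{pr:orbits}
For a normal loop there are finitely many orbits, under $A$ acting on $V^*$ and under exterior powers of $A^{-1}$, such that each is definable from $N$ and $N$ is definable from them together.
\end{proposition}

We begin with two lemmas on orbits. Let $\mu_w$ be the monic polynomial of least degree with $\mu_w(M)w=0$. The linear map $a\mapsto a(M)w$ embeds $\R[t]/(\mu_w)$ in $W$. It identifies the abelian group
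\[\Gamma=(\R[t]/(\mu_w))^\times/\R^\times\]
with a semi-algebraic set of projective points. The group law is semi-algebraic, $M$ acts as multiplication by $t$, and $O(w)=t^\N$.

\begin{lemma}\label{le:sep}
If $X$ is a finite union of orbits under $M$, then each of these orbits is definable from $X$.
\end{lemma}
\begin{proof}
Let $O(w)$ be one of them. We may assume that it is infinite, so $t$ has infinite order in $\Gamma$. Since $M\Gamma=\Gamma$, the set $X'=X\cap\Gamma$ is a finite union of sets $at^\N$, and it contains $1$. Let $r$ be the number of cosets of $t^\Z$ that meet $X'$, and put
\[H=\{\gamma^r:\gamma\in\Gamma,\ \gamma X'\subseteq X'\}.\]
If $\gamma X'\subseteq X'$, then $\gamma$ permutes these $r$ cosets. Taking their product in $\Gamma/t^\Z$ gives $\gamma^r=t^j$ for some $j\in\Z$. All $t^{jn}$, $n\in\N$, lie in $X'$, and the exponents of the powers of $t$ in $X'$ are bounded below. So $j\ge0$. Thus $t^{r\N}\subseteq H\subseteq t^\N$, and $O(w)=H\cup tH\cup\dots\cup t^{r-1}H$.\qed
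\end{proof}

\begin{definition}
Let $\lambda\ge1$. Write $\alpha\sim\beta$ if $(\alpha/\beta)^q\in\lambda^\Z$ for some integer $q\ge1$. A vector $w\ne0$ is \emph{$\lambda$-regular} if $\mu_w$ has simple roots and $\alpha\sim\beta$ for any two of them.
\end{definition}

Regularity is unchanged if $w$ is replaced by $Mw$ or $M$ by $M^{-1}$. A $1$-regular vector is $\lambda$-regular for all $\lambda$.

The next lemma adapts the arguments of \cite[Theorem~1.6]{Hie} and \cite{HWX} from groups to one-sided orbits. The difference matters for an irrational rotation $\zeta$: the group $\zeta^\Z$ does not define $\Z$ (see \cite{Hie}), but $\zeta^\N$ does.

\begin{lemma}\label{le:orbit}
\begin{enumerate}
\item The relation ``$w$ is $\lambda$-regular and $w'$ is a positive multiple of $M^nw$ for some $n\in\N$'' is definable in $\RR_\lambda$. For algebraic $M$ and $\lambda$, a formula without parameters is computable.
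\item If $w$ is $\lambda$-regular but not $1$-regular, then $O(w)\equiv\lambda^\Z\equiv|\alpha/\beta|^\Z$ for some eigenvalues $\alpha,\beta$ of $M$ with $|\alpha|>|\beta|$.
\item If $w$ is $\lambda$-regular for no $\lambda$, then $\Z$ is definable from $O(w)$.
\item $O(w)$ is definable in $\RR_\lambda$ if and only if $w$ is $\lambda$-regular.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The $\lambda$-regular vectors are the non-zero elements of the subspaces $W_\Theta=\ker\prod_{\alpha\in\Theta}(M-\alpha)$, where $\Theta$ is a $\sim$-class of eigenvalues closed under conjugation. For $\alpha\in\Theta$ we have $\alpha\sim\bar\alpha$, so $\alpha/\bar\alpha$ is a root of unity and a power of $\alpha$ is positive. Hence there are $q\ge1$, $c>0$ and integers $e_j$ such that $M^q=c\,{\rm diag}(\lambda^{e_j})$ in some basis of $W_\Theta$. Up to positive factors, the powers $M^n$ on $W_\Theta$ are therefore the matrices $M^i{\rm diag}(y^{e_j})$ with $0\le i<q$, $y\in\lambda^\Z$ and $y\ge1$. For algebraic input these data are computable by Proposition~\ref{pr:known}(4).

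(2) For roots $\alpha,\beta$ of $\mu_w$, the map $a\mapsto a(\alpha)/a(\beta)$ is well defined and semi-algebraic on $\Gamma$. So $(\alpha/\beta)^\N$ and $|\alpha/\beta|^\Z$ are definable from $O(w)$, for every $w$. Under the hypothesis some $|\alpha/\beta|$ exceeds $1$, and it is a rational power of $\lambda$. Together with (1) this gives the claim.

(3) If $\mu_w$ has a multiple root $\alpha$, then $a\mapsto\alpha a'(\alpha)/a(\alpha)$ is well defined on $\Gamma$ and sends $t^n$ to $n$.

Suppose next that $\zeta=(\alpha/\beta)/|\alpha/\beta|$ is not a root of unity for some roots $\alpha,\beta$. The set $\zeta^\N$ is definable from $O(w)$. For $z=\zeta^n\ne1$ put
\[\delta(z)=\max\{|y-1|^{-1}: y\in\zeta^\N\setminus\{1\},\ z/y\in\zeta^\N\}=\max_{1\le k\le n}|\zeta^k-1|^{-1}.\]
This function is definable and tends to infinity with $n$. So the set $\Delta$ of all numbers $\delta(z)$ and $\delta(z)+{\rm Re}\,z$ is definable, closed and discrete. Since $\Delta-\Delta$ contains a dense subset of $[-1,1]$, Proposition~\ref{pr:known}(2) applies.

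If neither case occurs, two of the numbers $|\alpha/\beta|>1$ have logarithms with irrational ratio. Otherwise $w$ would be $\lambda$-regular with $\lambda$ any one of these numbers, or with $\lambda=1$ if there are none. Proposition~\ref{pr:known}(2) applies again.

(4) One direction is (1). Suppose that $O(w)$ is definable in $\RR_\lambda$ and $w$ is not $1$-regular. By (2), (3) and Proposition~\ref{pr:known}(1), $w$ is $\kappa$-regular for some $\kappa>1$, and $\kappa^\Z$ is definable in $\RR_\lambda$. Thus $\lambda>1$, and $\log\kappa/\log\lambda$ is rational by Proposition~\ref{pr:known}(1),(2). So $w$ is $\lambda$-regular.\qed
\end{proof}

Now fix a normal loop. Define the cones
\[\Omega=\cone\bigcup_{g\in G}g^+\TT,\qquad C=\{f\in V^*:f\ge0\text{ on }K\},\qquad D=\bigcup_{n\in\N}CA^{-n}.\]
The cone $\Omega$ is semi-algebraic and invariant. The cone $C$ is pointed because $K$ has interior, and it equals $\cl\cone(GA^\N)$ by duality. Apply (C2) to the closure of the set of directions of $GA^\N$, which Lemma~\ref{le:limit} describes. This gives
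\begin{equation}\label{eq:CD}
C=\Omega+\cone(GA^\N),\qquad D=\Omega+\cone(GA^\Z).
\end{equation}
Since $CA\subseteq C$, the union defining $D$ is increasing. So $D$ is pointed and invariant. It need not be closed.

\begin{definition}
A guard $g\in G$ is \emph{persistent} if $g\notin\Omega$ and $g$ is extreme in $D$.
\end{definition}

\begin{lemma}\label{le:closed}
\begin{enumerate}
\item For all large $n$, the cone $C$ is generated by $\Omega$, the forms $gA^k$ with $g\in G$ and $0\le k\le n$, and the forms $gA^k$ with $g$ persistent and $k\in\N$.
\item If $g$ is persistent, then $O(g)=\{[gA^k]:k\in\N\}$ is definable from $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:CD}), an extreme element of $C$ outside $\Omega$ is a positive multiple of some $gA^k$ with $g\in G\setminus\Omega$ and $k\in\N$. If $g$ is persistent, every such $gA^k$ lies outside $\Omega$ and is extreme in $D$, hence in $C$. Otherwise $g=f_1+f_2$ with $f_1,f_2\in D$ not both on the ray of $g$. For large $k$ both $f_iA^k$ lie in $C$, so $gA^k$ is not extreme in $C$.

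Now (1) follows from (C2). Moreover, the union of the orbits of the persistent guards differs by a finite set from $\{[f]:f\text{ extreme in }C,\ f\notin\Omega\}$. The latter set is definable from $K=\cl N$. Lemma~\ref{le:sep} gives (2).\qed
\end{proof}

It remains to describe the faces of $K$ that the strict guards remove. For $s\in S$ the subspaces $\spn(A^nK\cap\ker s)$ decrease with $n$. Choose $n_1$ so that all these sequences are constant for $n\ge n_1$, and call their final values $L_s$. Then $L_s\subseteq\ker s$, and
\begin{equation}\label{eq:face}
\spn(K\cap\ker sA^k)=A^{-k}L_s\qquad(k\ge n_1).
\end{equation}
We identify a subspace of dimension $e$ with its Pl\"ucker point in the projective space of $\bigwedge^eV$. Then $O(L_s)=\{A^{-k}L_s:k\in\N\}$ is an orbit under $\bigwedge^eA^{-1}$, and it makes sense to call $L_s$ $\lambda$-regular.

\begin{definition}
A guard $s\in S$ is \emph{maximal} if there are no $s'\in S$ and $j\in\Z$ with $L_s\subsetneq A^jL_{s'}$.
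\end{definition}

By comparing dimensions, every $L_s$ is contained in some $A^jL_{s'}$ with $s'$ maximal.

\begin{lemma}\label{le:strict}
\begin{enumerate}
\item For all large $n$,
\[N=\{x\in K: sA^kx>0\text{ for }s\in S,\ 0\le k\le n\}\setminus\bigcup_{s\text{ maximal},\ k\in\N}A^{-k}L_s.\]
\item If $s$ is maximal, then $O(L_s)$ is definable from $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Since $L_s\subseteq\ker s$, the set $N$ is contained in the right side. For each $s$ fix a maximal $s'$ and $j$ with $L_s\subseteq A^jL_{s'}$, and let $n$ exceed $n_1$ and all these $j$. If $x\in K$ and $sA^kx=0$ with $k>n$, then $x\in A^{-(k-j)}L_{s'}$ by (\ref{eq:face}). This gives the other inclusion.

(2) The set
\[F=\{x\in K:A^{n_1}x\notin N\}=\bigcup_{s\in S,\ k\ge n_1}(K\cap\ker sA^k)\]
is definable from $N$. So is the family $\mathcal L$ of subspaces $\spn\{x_1,\dots,x_d\}$ with $\cone\{x_1,\dots,x_d\}\subseteq F$. By (\ref{eq:face}), $\mathcal L$ contains $\mathcal L_0=\{A^{-k}L_s:s\in S,\ k\ge n_1\}$. A cone cannot be covered by countably many proper subspaces of its span. Hence every member of $\mathcal L$ lies in a member of $\mathcal L_0$, and the two families have the same maximal members under inclusion.

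If $s$ is maximal, every $A^{-k}L_s$ with $k\ge n_1$ is a maximal member of $\mathcal L_0$. If $L_s\subsetneq A^jL_{s'}$, then $A^{-k}L_s$ is not a maximal member once $k\ge n_1+j$. So, up to a finite set, the maximal members of $\mathcal L$ form the union of the orbits $O(L_s)$ with $s$ maximal. Sort them by dimension and apply Lemma~\ref{le:sep}.\qed
\end{proof}

\begin{proof}[of Proposition \ref{pr:orbits}]
Take the orbits $O(g)$ with $g$ persistent and $O(L_s)$ with $s$ maximal. Each is definable from $N$ by Lemmas~\ref{le:closed} and~\ref{le:strict}. Conversely, fix $x_0\in\inter K$. The positive multiples of the forms $gA^k$, $k\in\N$, are the $f$ with $[f]\in O(g)$ and $fx_0>0$. So Lemma~\ref{le:closed}(1) defines $C$, and hence $K$, from the orbits. Lemma~\ref{le:strict}(1) then defines $N$.\qed
\end{proof}

With Lemma~\ref{le:orbit}(4), this choice of orbits gives the criterion that the algorithm will test.

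\begin{corollary}\label{cor:crit}
For a normal loop, $N$ is definable in $\RR_\lambda$ if and only if every persistent guard is $\lambda$-regular and $L_s$ is $\lambda$-regular for every maximal $s$.
\end{corollary}

\begin{proof}[of Theorem \ref{th:tri}]
The types exclude each other, because $\lambda^\Z$ is not semi-algebraic for $\lambda>1$ and no $\RR_\lambda$ defines $\Z$. By Lemma~\ref{le:normal} we may assume that the loop is normal.

The set $N$ is Borel. So if $\Z$ is definable from $N$, then $N\equiv\Z$ by Proposition~\ref{pr:known}(3). Suppose that $\Z$ is not definable from $N$. By Lemma~\ref{le:orbit}, each orbit in Proposition~\ref{pr:orbits} is semi-algebraic or is interdefinable with some $\lambda_i^\Z$, $\lambda_i>1$. If all are semi-algebraic, the type is I. Otherwise the $\lambda_i$ are rational powers of one another by Proposition~\ref{pr:known}(2), and the type is II.\qed
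\end{proof}

\begin{example}\label{ex:diag}
Let $A={\rm diag}(\alpha,\beta,\gamma)$ with $0<\alpha<\beta<\gamma$, and take the single guard $g=(1,2,1)$, strict or weak. The loop is normal and $\Omega$ is generated by $(0,0,1)$. Put $a=\log(\gamma/\beta)$, $c=\log(\beta/\alpha)$ and $x=(a,-(a+c)/2,c)^T$. Then
\[\beta^{-k}gA^kx=ae^{-ck}+ce^{ak}-a-c,\]
which is zero for $k=0$ and positive for $k\ne0$. Also $x_3>0$. By (\ref{eq:CD}), $g$ is persistent, so $O(g)$ is definable from $N$. Since $g$ is the only guard, $N\equiv O(g)$. The type is therefore II if $a/c$ is rational, and III otherwise. In particular the loop (\ref{eq:DX}) has type III.
\end{example}

\begin{example}
Let $A$ fix $x_1$ and multiply $x_2+ix_3$ by $(3+4i)/5$, which is not a root of unity. With the guard $x_1+x_2\ge0$, the set $N$ is the cone $x_1\ge(x_2^2+x_3^2)^{1/2}$, and the type is I. With the guard $x_1+x_2>0$, the line $L_s$ is spanned by $(1,-1,0)^T$, whose minimal polynomial has the roots $1$ and $(3\pm4i)/5$. The type is then III.
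\end{example}

\begin{example}
With constants in the assignment, two variables suffice for type III. Consider ${\rm while}\ (x>0)\ \{(x,y):=(x+y,y+1)\}$ and homogenize with a variable $z$. The resulting loop is normal, and $\Omega$ is generated by the form $z$. Starting from $(x,y,z)=(0,1,2)$, the value of $x$ at time $k\in\Z$ is $k^2$. So the guard $x$ is persistent, and its minimal polynomial is $(t-1)^3$.
\end{example}

\section{Algebraic coefficients}\label{sec:alg}

This section solves the following problem.

\smallskip
\emph{Given a loop {\tt P1} with real algebraic coefficients, find its type and, for types I and II, a formula defining \NT.}
\smallskip

Fix a normal loop with algebraic coefficients and an algebraic $\lambda\ge1$. A set is \emph{explicit} if we can compute a formula without parameters that defines it in $\RR_\lambda$. Real algebraic numbers and $\Omega$ are explicit. Closures, interiors, spans and conic hulls of explicit sets are explicit, the last by Carath\'eodory's theorem. The same holds for families of sets with free variables. Inclusions between explicit sets are decidable by Proposition~\ref{pr:known}(1).

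We do not decide persistence guard by guard. We start from the part of $D$ generated by $\Omega$ and the $\lambda$-regular guards, and try to enlarge it to all of $D$ using limit directions only.

Let $T$ be an invariant cone with $\Omega\subseteq T\subseteq D$, and let $Y\subseteq V^*$ be an invariant subspace. Put $U_0=\{0\}$ and
\begin{align*}
E_i&=\cl\Big(U_i+(T\cap Y)+\cone\bigcup_{g\in(G\cap Y)\setminus U_i}\big(g^+_{U_i}\TT\cup g^-_{U_i}\TT\big)\Big),\\
U_{i+1}&=E_i\cap-E_i.
\end{align*}
This iteration is in the spirit of facial reduction \cite{BW}. All these sets lie in $Y$, and they are invariant by Lemma~\ref{le:limit}. The subspaces $U_i$ increase and stay constant after the first repetition, so $U_{d+1}=U_d$. Put $E(T,Y)=E_d$ and
\[T'=\cone\Big(T\cup\bigcup_{Y\text{ invariant}}\inter_YE(T,Y)\Big),\]
where $\inter_Y$ is the interior in $Y$.

The algorithm also uses two sequences of sets. Let $K_n$ be the set on which the following forms are non-negative: those in $\Omega$, the $gA^k$ with $g\in G$ and $0\le k\le n$, and the $gA^k$ with $g\in G$ $\lambda$-regular and $k\in\N$. Let $S_\lambda=\{s\in S:L_s\text{ is $\lambda$-regular}\}$ and
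\[N_n=\{x\in K:sA^kx>0\text{ for }s\in S,\ 0\le k\le n\}\setminus\bigcup_{s\in S_\lambda,\ k\in\N}A^{-k}L_s.\]
The stopping tests in lines \ref{l:K} and \ref{l:N} are the usual invariance tests, as in \cite{GT}.

\begin{algorithm}[ht]
\caption{\tt Describe}
\DontPrintSemicolon
\KwIn{A loop {\tt P1} with real algebraic coefficients.}
\KwOut{Its type; for types I and II, also $\lambda$ and a formula for \NT\ in $\RR_\lambda$.}
Normalize by Lemma \ref{le:normal}; if $\NT=\emptyset$, return type I, $\lambda=1$ and ``false''\;
List $1$, followed by all $|\alpha/\beta|>1$ with $\alpha,\beta$ eigenvalues of the same $\bigwedge^eA$, $1\le e\le d$\nllabel{l:list}\;
\For{each $\lambda$ in the list, in order}{
$T:=\Omega+\cone\{gA^k:g\in G\text{ $\lambda$-regular},\ k\in\Z\}$\nllabel{l:T0}\;
Repeat $|G|$ times: $T:=T'$\nllabel{l:T}\;
If $G\not\subseteq T$, go to the next $\lambda$\nllabel{l:test1}\;
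$D:=T$; $K:=K_n$ for the least $n$ with $AK_n\subseteq K_n$\nllabel{l:K}\;
Compute the subspaces $L_s$ by Lemma \ref{le:L}\;
If some $L_s$ lies in no $A^jL_{s'}$ with $s'\in S_\lambda$, $j\in\Z$, go to the next $\lambda$\nllabel{l:test2}\;
$N:=N_n$ for the least $n$ with $AN_n\subseteq N_n$\nllabel{l:N}\;
Return type I if $\lambda=1$ and type II otherwise, with $\lambda$ and the formula for \NT\ obtained from $N$\;
}
Return type III\;
\end{algorithm}

We first show that the step $T\mapsto T'$ stays inside $D$ and adds no persistent guard.

\begin{lemma}\label{le:sound}
The cone $T'$ is invariant and $T\subseteq T'\subseteq D$. Every persistent guard in $T'$ lies in $T$. If $T$ is explicit, so is $T'$.
\end{lemma}
\begin{proof}
Invariance is clear. Fix $Y$, put $P=\cl(D\cap Y)$, and suppose that $U_i\subseteq P$. Then $P+U_i=P$, so $P/U_i$ is closed. For $g\in(G\cap Y)\setminus U_i$, all $gA^k$ lie in $P$, and Lemma~\ref{le:limit} gives $g^\pm_{U_i}\TT\subseteq P$. Thus $U_{i+1}\subseteq E_i\subseteq P$. By induction,
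\begin{equation}\label{eq:E}
E(T,Y)\subseteq\cl(D\cap Y).
\end{equation}
By (C1), $\inter_YE(T,Y)\subseteq\inter_Y(D\cap Y)$. Hence $T'\subseteq D$.

Let $g\in T'$ be persistent. It is extreme in $T'$, so it lies in $T$ or in $\inter_Y(D\cap Y)$ for an invariant $Y$. In the second case extremality forces $\dim Y=1$. Then $g$ is an eigenvector and $g=g^+\in\Omega$, a contradiction.

Finally, the invariant subspaces form a semi-algebraic family. The forms $g^\pm_{U_i}$ are selected from the finitely many $\pm g_{\rho,j}$ by tests of membership in $U_i$. So the $U_i$ and $E_i$, $i\le d$, have computable formulae with a spanning tuple of $Y$ as free variables. Quantifying over this tuple gives $T'$.\qed
\end{proof}

To show that the step makes progress, we need a fact about cones with interior generators.

\begin{lemma}\label{le:convex}
Let $\Phi\ne Y$ be a cone in a space $Y$ and let $\emptyset\ne X\subseteq\inter_Y\Phi$. Let $E\subseteq\cl\Phi$ be a closed cone and $U=E\cap-E$. Then $X\cap U=\emptyset$. Suppose further that $\Phi\subseteq E+\cone X$, and that in $Y/U$ all accumulation points of the directions of $X$ lie in $E/U$. Then $E=\cl\Phi$, or $E=U$ is a hyperplane of $Y$.
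\end{lemma}
\begin{proof}
Since $\Phi\ne Y$, the point $0$ is not interior to $\Phi$. As $U\subseteq\cl\Phi$, (C1) shows that no point of $U$ is interior. So $X\cap U=\emptyset$. Passing to $Y/U$, we may assume that $E$ is pointed.

Let $\Sigma$ consist of the unit vectors of $E$ and the directions of $X$. It is compact. A convex combination of its elements is interior to $\Phi$ if it involves a direction of $X$. Otherwise it is a non-zero element of $E$. So $0\notin\conv\Sigma$. By (C2), $\cone\Sigma$ is closed and pointed, and therefore equals $\cl\Phi$.

If the dimension is at least two, interior points are not extreme. Then all extreme elements of $\cl\Phi$ lie in $E$, and $E=\cl\Phi$. If the dimension is one, $\cl\Phi$ is a ray and $E$ is this ray or $\{0\}$.\qed
\end{proof}

\begin{lemma}\label{le:progress}
If $T$ contains every persistent guard and $G\not\subseteq T$, then $T'$ contains a guard that is not in $T$.
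\end{lemma}
\begin{proof}
Choose $g\in G\setminus T$ whose smallest face $\Phi=\Phi(g)$ in $D$ has least dimension, and let $Y=\spn\Phi$. The guard $g$ is neither in $\Omega$ nor persistent. So it is not extreme, and $\dim Y\ge2$. Also $\Phi\ne Y$, because $D$ is pointed. Put $X=(G\setminus T)A^\Z\cap Y$. By (\ref{eq:CD}) and (C3),
\[\Phi=D\cap Y=(T\cap Y)+\cone X.\]
Let $f=hA^k\in X$ with $h\in G\setminus T$. Since $A$ is an automorphism of $D$, we have $\dim\Phi(f)=\dim\Phi(h)\ge\dim\Phi$. But $\Phi(f)\subseteq\Phi$, so (C3) gives
\begin{equation}\label{eq:int}
\Phi(f)=\Phi\quad\text{and}\quad f\in\inter_Y\Phi\qquad\text{for all }f\in X.
\end{equation}

Suppose that $X$ is finite, and apply Lemma~\ref{le:convex} with $E=\cl(T\cap Y)$. If $E=\cl\Phi$, then $g\in T$ by (C1), which is false. If $E$ is a hyperplane of $Y$, then $T\cap Y=E$ by (C1) applied in $E$. So $D$ contains a non-zero subspace, which is also false.

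Hence $X$ is infinite, and it contains $hA^k$ and $hA^{k+q}$ for some $h$, $k$ and $q\ge1$. By (\ref{eq:int}), $\Phi A^q=\Phi$. By (\ref{eq:per}), $Y$ is invariant. Consequently $X=((G\setminus T)\cap Y)A^\Z$.

Now apply Lemma~\ref{le:convex} with $E=E(T,Y)$, for which $U=U_{d+1}=U_d$. We have $T\cap Y\subseteq E\subseteq\cl\Phi$ by (\ref{eq:E}), so $X\cap U=\emptyset$. The condition on accumulation points holds by Lemma~\ref{le:limit} and the definition of $E_d$. Since $g_U^+\in E\setminus U$, the lemma gives $E=\cl\Phi$. Thus $g\in\inter_YE\subseteq T'$.\qed
\end{proof}

\begin{lemma}\label{le:test}
In line \ref{l:test1}, $G\subseteq T$ holds if and only if every persistent guard is $\lambda$-regular. In that case $T=D$.
\end{lemma}
\begin{proof}
Let $T_0$ be the cone in line \ref{l:T0}. If all persistent guards are $\lambda$-regular, they lie in $T_0$. By Lemma~\ref{le:progress}, $G\subseteq T$ after $|G|$ steps.

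Conversely, suppose that $G\subseteq T$. Then $T=D$ by (\ref{eq:CD}) and invariance. A persistent guard lies in $T_0$ by Lemma~\ref{le:sound}. It is extreme there and lies outside $\Omega$, so it is a positive multiple of $gA^k$ for a $\lambda$-regular $g$. Hence it is $\lambda$-regular.\qed
\end{proof}

The definition of $L_s$ involves the unknown index $n_1$. The last lemma removes it.

\begin{lemma}\label{le:L}
Let $\mathcal H$ be the set of matrices $H$ with $HA=AH$ and $GH\subseteq D$. Then
\[L_s=\bigcap_{H\in\mathcal H}\spn\{x\in\ker s:Hx\in K\}.\]
In particular, $L_s$ is explicit if $D$ and $K$ are.
\end{lemma}
\begin{proof}
The matrix $A^{-n_1}$ belongs to $\mathcal H$, and its term is $L_s$. For any $H\in\mathcal H$, choose $n\ge n_1$ with $GHA^n\subseteq C$. If $y\in K$, $g\in G$ and $k\in\N$, then
\[gA^k(HA^ny)=(gHA^n)(A^ky)\ge0.\]
So $HA^nK\subseteq K$, and the term of $H$ contains $\spn(A^nK\cap\ker s)=L_s$.\qed
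\end{proof}

\begin{theorem}\label{th:alg}
On every simple linear loop with real algebraic coefficients, {\tt Describe} terminates and returns the type. For type I it returns a Tarski formula defining \NT. For type II it returns an algebraic $\lambda>1$ with $\NT\equiv\lambda^\Z$ and a formula without parameters defining \NT\ in $\RR_\lambda$.
\end{theorem}
\begin{proof}
Consider the round for one $\lambda$. The cone in line \ref{l:T0} is explicit by Lemma~\ref{le:orbit}(1), applied to $A$ and $A^{-1}$. By Lemma~\ref{le:sound}, lines \ref{l:T} and \ref{l:test1} are effective. By Lemma~\ref{le:test}, the round passes line \ref{l:test1} exactly when every persistent guard is $\lambda$-regular, and then $T=D$.

Suppose that it passes. Each $K_n$ is explicit and contains $K$. All $g\in G$ are non-negative on $K_n$, so $AK_n\subseteq K_n$ holds if and only if $K_n=K$. This is true for large $n$ by Lemma~\ref{le:closed}(1). So line \ref{l:K} terminates with a formula for $K$.

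By Lemmas~\ref{le:L} and \ref{le:orbit}(1), the $L_s$ are explicit and line \ref{l:test2} is effective. If all maximal guards belong to $S_\lambda$, the round passes this line. Conversely, if it passes and $s$ is maximal, then $L_s=A^jL_{s'}$ for some $s'\in S_\lambda$, so $s\in S_\lambda$.

Suppose that it passes again. Each $N_n$ is explicit, contains $N$ and satisfies the loop guard. So $AN_n\subseteq N_n$ holds if and only if $N_n=N$. This is true for large $n$ by Lemma~\ref{le:strict}(1). So line \ref{l:N} terminates with a formula for $N$, and Lemma~\ref{le:normal} turns it into one for \NT.

By Corollary~\ref{cor:crit}, the round for $\lambda$ thus returns a formula exactly when $N$ is definable in $\RR_\lambda$. In type I the first round succeeds. In type III no round succeeds. In type II the first round fails, but Lemma~\ref{le:orbit}(2) and the proof of Theorem~\ref{th:tri} give a number $\kappa$ in the list with $N\equiv\kappa^\Z$. So some round succeeds. Its $\lambda$ is a rational power of $\kappa$ by Proposition~\ref{pr:known}(1),(2), and hence $\NT\equiv\lambda^\Z$.\qed
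\end{proof}

Together with Remark~\ref{rem:undec} and Proposition~\ref{pr:known}(1), this shows that no other decidable expansion of the real field describes more of these loops.

\begin{corollary}\label{cor:complete}
For a simple linear loop with real algebraic coefficients, \NT\ is definable in some expansion of the real field with a decidable theory if and only if {\tt Describe} returns a formula.
\end{corollary}

\begin{example}
We run {\tt Describe} on the normal loop with $A={\rm diag}(1,2,4)$ and guard $x_1+2x_2+x_3\ge0$. Line \ref{l:list} gives the list $1,2,4$.

For $\lambda=1$ the guard is not regular, so $T=\Omega=\cone\{(0,0,1)\}$. The only invariant subspace containing the guard is $V^*$, and $E(T,V^*)=\cone\{(1,0,0),(0,0,1)\}$ has empty interior. Hence $T'=T$, and the round ends in line \ref{l:test1}.

For $\lambda=2$ the guard is regular. Line \ref{l:K} stops at $n=0$, and the output is type II with the formula
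\[x_3\ge0\ \wedge\ \forall y\in2^\Z\ (y\ge1\to x_1+2x_2y+x_3y^2\ge0).\]
For $A={\rm diag}(2,3,5)$ every round ends like the first one above. The output is type III, in agreement with Example~\ref{ex:diag}.
\end{example}

\section{Conclusion}\label{sec:con}

Over the real field, the non-termination set of a simple linear loop adds no new definable sets, or adds exactly those obtained from the powers of one number, or exactly those obtained from the integers. For algebraic coefficients the three types can be told apart, and the set can be computed whenever some decidable expansion of the real field defines it. We have not bounded the running time of the algorithm. The proofs use that the guard is a finite conjunction of linear inequalities, and we do not know whether the trichotomy extends to polynomial guards.

\begin{thebibliography}{99}
\bibitem{ACOW} S. Almagor, D. Chistikov, J. Ouaknine and J. Worrell: O-minimal invariants for discrete-time dynamical systems. arXiv:1802.09263.
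\bibitem{AY} J. Avigad and Y. Yin: Quantifier elimination for the reals with a predicate for the powers of two. {\it Theoret. Comput. Sci.} {\bf370}: 48--59, 2007.
\bibitem{BGOW} A. M. Ben-Amram, S. Genaim, J. Ouaknine and J. Worrell: Termination analysis of linear-constraint programs. arXiv:2509.06752, 2025.
\bibitem{BW} J. Borwein and H. Wolkowicz: Regularizing the abstract convex program. {\it J. Math. Anal. Appl.} {\bf83}: 495--530, 1981.
\bibitem{Bra} M. Braverman: Termination of integer linear programs. {\it CAV}, 372--385, 2006.
\bibitem{DX} L. Dai and B. Xia: Non-termination sets of simple linear loops. arXiv:1206.0232, 2012.
\bibitem{vdD} L. van den Dries: The field of reals with a predicate for the powers of two. {\it Manuscripta Math.} {\bf54}: 187--195, 1985.
\bibitem{FB} L. Farina and L. Benvenuti: Polyhedral reachable set with positive controls. {\it Math. Control Signals Systems} {\bf10}: 364--380, 1997.
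\bibitem{GT} E. G. Gilbert and K. T. Tan: Linear systems with state and control constraints: the theory and application of maximal output admissible sets. {\it IEEE Trans. Automat. Control} {\bf36}: 1008--1020, 1991.
\bibitem{Hie} P. Hieronymi: Defining the set of integers in expansions of the real field by a closed discrete set. {\it Proc. Amer. Math. Soc.} {\bf138}: 2163--2168, 2010.
\bibitem{HWX} P. Hieronymi, E. Walsberg and S. Xu: Expansions of the real field by discrete subgroups of ${\rm Gl}_n(\mathbb C)$. arXiv:1809.02273, 2018.
\bibitem{HOW} M. Hosseini, J. Ouaknine and J. Worrell: Termination of linear loops over the integers. {\it ICALP}, 2019.
\bibitem{Kec} A. S. Kechris: {\it Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{Mas} D. W. Masser: Linear relations on algebraic groups. In {\it New Advances in Transcendence Theory}, Cambridge University Press, 1988.
\bibitem{Mil} C. Miller: Tameness in expansions of the real field. {\it Logic Colloquium '01}, Lect. Notes Log. 20, 281--316, 2005.
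\bibitem{OPW} J. Ouaknine, J. Sousa Pinto and J. Worrell: On termination of integer linear loops. {\it SODA}, 2015.
\bibitem{RMM} R. Rebiha, N. Matringe and A. V. Moura: Generating asymptotically non-terminating initial values for linear programs. arXiv:1407.4556, 2014.
\bibitem{Roc} R. T. Rockafellar: {\it Convex Analysis}. Princeton University Press, 1970.
\bibitem{Tiw} A. Tiwari: Termination of linear programs. {\it CAV}, LNCS 3114, 70--82, 2004.
\end{thebibliography}
\end{document}
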